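# The search in decentralized SearchFair costs a logarithmic factor: tight first-order bounds at high accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** D-SearchFair finds a fair classifier by bisecting on the weight of a convex fairness surrogate and retraining at each step. We show that this nesting is unavoidable if the losses are general smooth convex functions, accessed through a first-order oracle, and the output must lie within $\delta$ of the regularization path. Let the graph have diameter $D$, let each client make $b$ oracle calls per round, and let $\kappa$ be the ratio of average smoothness to regularization. For small $\delta\le\kappa^{-2}$ and in high dimension, the randomized round complexity with exact gradients is
$$\Theta\left(D\sqrt\kappa\,\log\frac1\delta\,\Big(1+\frac{\log(1/\delta)}{\log(2bD)}\Big)\right).$$
With $K$ clients and independent gradient noise of variance $\sigma^2$, it is $\Theta(\sigma^2\log(1/\delta)/(bK\delta^2))$ for small enough $\delta$. Both lower bounds hold even if any demographic parity gap below $1/2$ is accepted.

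## 1 INTRODUCTION

Group fairness asks a classifier to accept two sensitive groups at the same rate. The gap between these rates is a discontinuous function of the model, so training usually penalizes a convex surrogate instead. A small surrogate does not imply a small gap. SearchFair [11] therefore treats the weight $\lambda$ of the surrogate as an unknown and bisects on the sign of the true gap. Labiad [10] introduced D-SearchFair, which runs this search among clients who communicate only with their neighbors.

**Motivation.** Section 5.3 of [10] describes a dilemma. D-SearchFair aims at a fair model close to a minimizer $\theta^*(\lambda)$ of the penalized objective, but it pays for one training run per bisection step. Its averaging variant avoids retraining, but its output need not be close to any $\theta^*(\lambda)$.

One might hope to have both advantages. Successive values of $\lambda$ are closer and closer, so warm starts could conceivably make the whole search as cheap as one training run. We show that this is impossible in the worst case, and we determine the cost up to constants.

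**Contributions.** The task is to output a fair model within $\delta$ of the path $\lambda\mapsto\theta^*(\lambda)$, given first-order access to general smooth convex losses.

- With exact gradients, small $\delta\le\kappa^{-2}$ and high dimension, we prove the bound displayed in the abstract on every connected graph (Theorem 5.5). The lower bound allows randomization and arbitrary messages. On a single machine it gives $\Theta(\sqrt\kappa\log^2(1/\delta))$ oracle calls.
- With fresh noise at each call, as in D-SGD, the cost for small $\delta$ is $\Theta(\log(1/\delta))$ times the cost $\sigma^2/(bK\delta^2)$ of one training run (Theorem 5.7).
- On a fixed instance with an analytic path and a known bound on its derivatives, $O(\log^{3/2}(1/\delta))$ rounds with exact gradients suffice (Proposition 6.1). This covers the logistic loss with a logistic surrogate.

## 2 RELATED WORK

The closest lower bound is due to Scaman et al. [14]. They show that one smooth strongly convex problem takes $\Theta(D\sqrt\kappa\log(1/\delta))$ rounds for span-based methods. Following Arjevani and Shamir [1], they split Nesterov's chain function [13] between distant clients. Yarmoshik and Klimenko [16] obtain an extra logarithm of the network size on time-varying graphs. These bounds have one logarithm of the accuracy, and we prove that the fairness search needs a second.

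We reuse the split chain. We also use the flat regions and random directions with which Woodworth and Srebro [15] handle randomized algorithms. Hiding a small bump inside a strongly convex function is a standard device, used for example in [2]. Our additions are a way to hide polynomially many chains along one regularization path, and a counting argument showing that work on them cannot be shared.

Ndiaye et al. [12] study the grid size needed to approximate a whole path. Ji and Liang [6] prove lower bounds for bilevel problems with a convex outer objective. An outer bisection can sometimes be removed, as in Monteiro–Svaiter acceleration [3, 8]. Two discrete analogues of our result are the $\Omega(\log^2N)$ bound for planar Tarski fixed points [4] and the $\Theta(D\log_Dn)$ bound for distributed selection with short messages [9]. Our noisy upper bound adapts the backtracking search of Feige et al. [5] and the treatment of ambiguous coins by Karp and Kleinberg [7].

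## 3 BACKGROUND

There are $K\ge2$ clients on a known connected graph of diameter $D$. Together they hold data points $(x,s)$ with features $x\in\mathbb R^d$ and sensitive attribute $s\in\{-1,1\}$. The group sizes $N_1,N_{-1}$ are known, and $\nu=\max(1/N_1,1/N_{-1})$. Logarithms are natural and implicit constants are absolute.

### 3.1 Fairness metric

The empirical demographic parity gap of a linear classifier $\theta$ is
$$\hat f(\theta)=\frac1{N_1}\sum_{s=1}\mathbb I_{\langle\theta,x\rangle\ge0}-\frac1{N_{-1}}\sum_{s=-1}\mathbb I_{\langle\theta,x\rangle\ge0}.$$
Equality of opportunity is the same quantity on the positively labeled points, so our results also apply to it.

### 3.2 SearchFair

We use the surrogate of [10, Section 4.1]:
$$\tilde f(\theta)=\frac1{N_1}\sum_{s=1}\phi(-\langle\theta,x\rangle)+\frac1{N_{-1}}\sum_{s=-1}\phi(\langle\theta,x\rangle)-1 .$$
In our lower bounds, as in [10], $\phi$ is the smooth hinge loss. It equals $\frac12-v$ for $v\le0$, $\frac12(1-v)^2$ on $[0,1]$, and $0$ for $v\ge1$.

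Client $i$ has a loss $l_i$. For $\lambda\in[0,1]$ let
$$F_\lambda(\theta)=\frac1K\sum_{i=1}^Kl_i(\theta)+\lambda\tilde f(\theta)+\frac12\|\theta\|^2,\qquad\theta^*(\lambda)=\arg\min F_\lambda .$$
The *path* is $\{\theta^*(\lambda):\lambda\in[0,1]\}$.

### 3.3 Decentralized algorithms

In one round, each client makes at most $b\ge1$ adaptive calls to the oracle of its own loss. It then sends arbitrary messages to its neighbors. Shared randomness and all other computations are free, including those on the points $(x,s)$. We consider two oracles.

- The *exact oracle* returns $l_i(\theta)$ and $\nabla l_i(\theta)$.
- The *noisy oracle* returns only a fresh random vector $g$, whose law depends only on $(i,\theta)$. It satisfies $\mathbb Eg=\nabla l_i(\theta)$ and $\mathbb E\|g-\nabla l_i(\theta)\|^2\le\sigma^2$.

This model contains both versions of D-SearchFair, with any gossip matrix, warm starts or stopping rule.

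## 4 THE SEARCH PROBLEM

### 4.1 Setup and assumptions

Throughout, $\kappa\ge8$ and $0<\delta\le\delta_0$, where $\delta_0$ is a small absolute constant.

**Assumption 1 (Losses).** *Each $l_i$ is convex and $L_i$-smooth, with $\frac1K\sum_iL_i\le\kappa$.*

**Assumption 2 (Surrogate).** *All features satisfy $\|x\|\le\frac12$, and $\phi$ is convex, 1-Lipschitz and 1-smooth.*

Then $F_\lambda$ is 1-strongly convex and $L$-smooth with $L=\kappa+2$. Also $\|\nabla\tilde f\|\le1$, so $\lambda\mapsto\theta^*(\lambda)$ is 1-Lipschitz.

**Assumption 3 (Bracket).** *We have $\hat f(\theta^*(0))\ge0\ge\hat f(\theta^*(1))$, and both models are given to all clients.*

**Assumption 4 (Bounded transition).** *Every model within $\delta$ of the path has at most $m$ data points on its decision boundary.*

This is Assumption 6 of [10], imposed on a neighborhood of the path.

A model within $\delta$ of the path is a **solution** if $|\hat f|\le m\nu/2$, and a **weak solution** if $|\hat f|<\frac12$. Our algorithms give all clients the same solution. Our lower bounds apply even if one designated client only has to output a weak solution. On the hard instances, every solution is a weak solution.

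### 4.2 Hard loss functions

Assume $\delta\le\kappa^{-2}$. Fix disjoint sets $A$ and $B$ of $r$ clients each, at graph distance $\Delta\ge1$. We call them the two *sides*.

The construction uses two coordinates, $t=\langle\theta,e_t\rangle$ and $y=\langle\theta,e_y\rangle$. The surrogate moves $t$, while the sign of $y$ decides which group is favored. We cut the range of $t$ into cells. Each cell hides its sign of $y$ at the end of its own chain.

**Data.** Take any even $n\ge2$ and distinct $\tau_1,\dots,\tau_n\in(0,\delta/4)$.

- Group $1$ consists of the points $(e_y+\tau_je_t)/5$.
- Group $-1$ has $n/2$ copies of $e_t/2$ and $n/2$ copies of $(2e_y-e_t)/5$.

These data satisfy Assumption 2. They may be split arbitrarily among the clients and made public.

**Parameters.** Let $\epsilon\in(0,\frac1{10}]$ be the absolute constant of Lemma 5.1. Set
$$\Lambda=\frac\kappa8,\qquad R=\lfloor\delta^{-1/8}\rfloor,\qquad M=2\Big\lfloor\frac{\sqrt\kappa\log(1/\delta)}{64}\Big\rfloor,\qquad a=\frac{\epsilon}{R\Lambda\sqrt M}.$$
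Define $\alpha>0$ by $\cosh\alpha=1+1/\Lambda$, and set
$$Z=a\,\frac{\cosh(\alpha/2)}{\cosh(\alpha(M+1/2))},\qquad\eta=\frac Z{100\Lambda\sqrt M}.$$
Since $\alpha\le4/\sqrt\kappa$, we have $Z\ge ae^{-\alpha M}\ge a\delta^{1/8}$. Using $\kappa\le\delta^{-1/2}$ gives $Z\ge\epsilon\delta^{7/8}/\sqrt{\log(1/\delta)}$. Hence, for $\delta_0$ small,
$$6\delta\le\epsilon Z,\qquad Z\le a\le\epsilon/R.\tag{1}$$

**Cells.** Fix smooth functions $\psi,\chi:\mathbb R\to[0,1]$. The function $\psi$ equals $1$ on $[-\frac12,\frac12]$ and $0$ outside $(-1,1)$. The function $\chi$ equals $0$ on $(-\infty,\frac14]$ and $1$ on $[\frac12,\infty)$.

Put $h=0.03/R$. For $k=0,\dots,R$ let
$$c_k=2.96+kh,\qquad w_k(t)=\psi\big((t-c_k)/h\big),$$
except that $w_0=1$ on $(-\infty,c_0]$ and $w_R=1$ on $[c_R,\infty)$. Cell $k$ is *active* at $t$ if $w_k(t)>0$. At each $t$, at most two cells are active and at least one has $w_k(t)=1$. Cells $1,\dots,R-1$ are called *inner*.

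**Hidden parameters.** Choose $J$ uniformly in $\{1,\dots,R\}$. Put $\xi_k=-1$ for $k<J$ and $\xi_k=1$ for $k\ge J$.

Take orthonormal vectors $u_{k,j}$, for $0\le k\le R$ and $1\le j\le M$, orthogonal to $e_t$ and $e_y$. Those of cells $0$ and $R$ are fixed and public. The others form a uniformly random frame in the remaining space, independent of $J$. Write $z_{k,j}=\langle\theta,u_{k,j}\rangle$ and $z_{k,0}=a$.

**Links.** Let $\omega$ be the even $C^1$ function with $\omega(0)=0$ and the following derivative on $[0,\infty)$. It is zero on $[0,\eta]$ and rises with slope $\Lambda$ on $[\eta,a]$. It then falls with slope $-1/16$ until it reaches zero, where it stays. Thus
$$0\le\omega\le17\Lambda^2a^2,\quad|\omega'|\le\Lambda a,\quad-\tfrac1{16}\le\omega''\le\Lambda\ \text{a.e.},\quad|\omega'(v)-\Lambda v|\le\Lambda\eta\ \text{ for }|v|\le a.\tag{2}$$
Cell $k$ has $M+1$ *links*:
$$g_{k,j}=\omega(z_{k,j}-z_{k,j-1})\quad(1\le j\le M),\qquad g_{k,M+1}=-\epsilon\,\xi_kZ^2\,\chi(z_{k,M}/Z)\sin(y/Z).$$
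Side $A$ owns the odd links and side $B$ the even ones. For $X\in\{A,B\}$ define
$$P_X(\theta)=\psi(\|\theta\|/10)\sum_{k=0}^Rw_k(t)\sum_{j\text{ owned by }X}g_{k,j}(\theta),$$
$$l_i(\theta)=\frac Kr\Big(\frac14\|\theta\|^2-3t+P_X(\theta)\Big)\quad\text{for }i\in X.$$
All other clients have $l_i=0$. Therefore
$$F_\lambda(\theta)=\|\theta\|^2-6t+P_A(\theta)+P_B(\theta)+\lambda\tilde f(\theta).\tag{3}$$

### 4.3 Algorithm

The matching algorithm tests $bD$ values of $\lambda$ at once. It switches to the averaging idea of [10] only when the bracket is short. It communicates along a breadth-first spanning tree.

**Algorithm 1: Multisection SearchFair**

1. Start with $[0,1]$ and its two given models.
2. While the interval is longer than $\delta/4$:
   - Divide it into $bD+1$ equal parts.
   - At the $bD$ new points, run accelerated gradient descent in parallel to distance $\delta/4$ from the minimizers.
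   - Evaluate $\hat f$ at the computed models.
   - Keep a part whose left model has $\hat f\ge0$ and whose right model has $\hat f\le0$, together with these two models.
3. Apply Lemma 4.1 to the two remaining models.

**Lemma 4.1 (Final averaging).** *Under Assumption 4, let $\theta_+$ and $\theta_-$ be within $\delta$ of the same $\theta^*(\lambda)$, with $\hat f(\theta_+)\ge0\ge\hat f(\theta_-)$. Then the clients can find a solution on the segment $[\theta_+,\theta_-]$ in $O(D)$ rounds, without oracle calls.*

## 5 THEORETICAL ANALYSIS

We first show that solving a hard instance requires locating $J$. We then bound how fast $J$ can be learned. The lemmas are proved in the appendix.

### 5.1 Analysis of the hard instances

**Lemma 5.1 (Regularity).** *For a small enough absolute constant $\epsilon$, we have $\|\nabla P_X\|\le10^{-3}$ everywhere and $-\frac12I\preceq\nabla^2P_X\preceq(2\Lambda+\frac12)I$ almost everywhere. Hence Assumption 1 holds, and every $L_i\le\kappa K/(2r)$.*

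Switching chains on and off thus preserves convexity, although their curvature is of order $\kappa$.

**Lemma 5.2 (Location of fair models).** *Assumptions 3 and 4 hold with $m=1$, and the path contains a model with $\hat f=0$. The models $\theta^*(0)$ and $\theta^*(1)$ do not depend on the hidden parameters. Every weak solution has $t\in(c_{J-1}-\delta,c_J+\delta)$.*

Since $2\delta<h$, a given model is a weak solution for at most two values of $J$.

### 5.2 Cost with exact gradients

Divide time into *epochs* of $\Delta$ rounds. An answer obtained by one side cannot influence the other side's queries in the same epoch.

A query by either side *touches* the cells that are active at its $t$-coordinate. At most $Q=4rb\Delta$ cells are touched per epoch. Let $p_k(e)$ be the number of epochs before epoch $e$ in which cell $k$ was touched.

In the *idealized run* of an algorithm, the oracle answers in epoch $e$ after deleting the links $j>p_k(e)+1$ from every inner cell $k$. If these answers are inconsistent with every valid instance, we let the algorithm continue arbitrarily within the rules of Section 3.3.

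**Lemma 5.3 (One link per epoch).** *Suppose the algorithm runs for $T$ rounds and*
$$d\ge2+(R+1)M+8000\,rbTRM/\eta^2 .$$
*For every $J$, the real and idealized runs coincide with probability at least $9/10$.*

Learning one sign $\xi_k$ therefore requires touching cell $k$ in $M$ different epochs. An algorithm can still work on many cells in advance, and can abandon and resume chains. The next lemma covers all such strategies. A *block* consists of $M/2$ epochs.

**Lemma 5.4 (Few transcripts).** *Fix the vectors $u_{k,j}$ and the algorithm's random seed. As $J$ varies, the first $i$ blocks of the idealized run produce at most $(1+Q)^{i-1}$ distinct transcripts of queries and answers.*

**Theorem 5.5 (Tight round complexity).** *Let $\kappa\ge8$ and $\delta\le\min(\delta_0,\kappa^{-2})$. Consider the exact oracle on any connected graph of diameter $D$, and put*
$$T^*=D\sqrt\kappa\,\log\frac1\delta\,\Big(1+\frac{\log(1/\delta)}{\log(2bD)}\Big).$$

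*(i) Under Assumptions 1–4, in every dimension, Algorithm 1 finds a solution in $O(T^*)$ rounds.*

*(ii) In a dimension polynomial in $K$, $b$ and $1/\delta$, there is a distribution over instances satisfying Assumptions 1–4 with $m=1$ on which every randomized algorithm needs $\Omega(T^*)$ rounds to output a weak solution with probability $2/3$.*

**Proof.** (i) The root can broadcast $bD$ models, wait $D$ rounds for the local oracle calls, and collect the sums. This evaluates $bD$ gradients, or $bD$ values of $\hat f$, in $O(D)$ rounds.

On a 1-strongly convex $L$-smooth function, accelerated gradient descent satisfies [13]
$$\|\theta_k-\theta^*\|^2\le(L+1)e^{-k/\sqrt L}\|\theta_0-\theta^*\|^2 .$$
Starting from $\theta^*(0)$, the initial distance is at most $1$. One pass through the loop thus costs $O(D\sqrt\kappa\log(1/\delta))$ rounds. There are at most $\lceil\log(4/\delta)/\log(bD+1)\rceil$ passes.

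A part with the required signs always exists, because the two end models have these signs. At the end, both models are within $\delta/2$ of the minimizer at the left endpoint. Lemma 4.1 applies.

(ii) We argue for general $r$ and $\Delta$. Put
$$i=\Big\lceil\frac{\log(R/4)}{\log(1+Q)}\Big\rceil\ge1,\qquad T=i\,\Delta M/2,$$
and choose $d$ as in Lemma 5.3. By Lemmas 5.1 and 5.2, the instances are valid and the algorithm's input does not depend on the hidden parameters.

Fix the seed and the vectors. By Lemma 5.4, the idealized run has at most $(1+Q)^{i-1}\le R/4$ possible outputs after $T$ rounds. Each is a weak solution for at most two values of $J$. The idealized run thus succeeds with probability at most $1/2$. By Lemma 5.3, the real run succeeds with probability at most $3/5$.

Success with probability $2/3$ therefore requires more than $T$ rounds. Since $\log(1+Q)\le3\log(2rb\Delta)$,
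$$T=\Omega\left(\Delta\sqrt\kappa\,\log\frac1\delta\,\Big(1+\frac{\log(1/\delta)}{\log(2rb\Delta)}\Big)\right).\tag{4}$$
Take $r=1$ and two clients at distance $D$. ∎

The second logarithm comes from the mismatch between the surrogate and the true gap. If both were the same affine function, one minimization over its zero set would give the desired model.

**Corollary 5.6.** *For $\kappa\ge16$, with $\delta$ and the dimension as in Theorem 5.5:*

*(i) A single machine with an exact oracle for the average loss needs $\Theta(\sqrt\kappa\log^2(1/\delta))$ calls.*

*(ii) Consider a ring of $K\ge8$ clients with $b=1$, and require every $l_i$ to be $\kappa$-smooth. Let $\gamma$ be the spectral gap of the gossip matrix with weights $1/3$. The round complexity is*
$$\Theta\Big(\sqrt{\kappa/\gamma}\,\log\tfrac1\delta\,\big(1+\tfrac{\log(1/\delta)}{\log K}\big)\Big).$$

**Proof.** (i) Two adjacent clients with $b=1$ can simulate one call per round, which gives the lower bound. Algorithm 1 with $bD=1$ only needs gradients of the average loss.

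(ii) Apply (4) with $\kappa/2$ in place of $\kappa$, and with two opposite arcs of $r=\lceil K/4\rceil$ clients. Then $\Delta=\Theta(K)$, and every $L_i\le\kappa$ by Lemma 5.1. Finally $\gamma=\Theta(K^{-2})$, and Theorem 5.5(i) gives the upper bound. ∎

### 5.3 Cost with stochastic gradients

**Theorem 5.7 (Noisy oracle).** *Let $\kappa\ge8$, $\delta\le\delta_0$ and $\sigma>0$. Consider the noisy oracle on any connected graph.*

*(i) Under Assumptions 1–4, a solution can be found with probability $2/3$ in*
$$O\Big(\Big(\frac{\sigma^2}{bK\delta^2}+\frac{D\kappa}\delta\Big)\log\frac1\delta\Big)\ \text{rounds.}$$

*(ii) Already for $d=2$ and $m=1$, finding a weak solution with probability $2/3$ requires $\Omega\big(\sigma^2\log(1/\delta)/(bK\delta^2)\big)$ rounds in the worst case.*

*The two bounds match when $\delta\le\sigma^2/(bKD\kappa)$.*

The proof is in the appendix. In this regime, too, the cost of training and the number of bisection steps must multiply.

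## 6 LIMITATIONS AND EXTENSIONS

### 6.1 Specific losses

Our hard losses are general smooth convex functions, as Assumptions 2 and 3 of [10] allow. They are not margin losses on the dataset. More regularity does help.

**Proposition 6.1 (Analytic paths).** *In the setting of Theorem 5.5(i), suppose that $\|d^p\theta^*/d\lambda^p\|\le p!\,\Gamma^p$ on $[0,1]$ for all $p\ge1$, with $\Gamma\ge2$ known. Then a solution can be found in*
$$O\Big(D\sqrt\kappa\,\log\tfrac1\delta\,\big(\log\Gamma+\sqrt{\log\tfrac1\delta}\big)\Big)\ \text{rounds.}$$

**Proof.** Let $p=\lceil\sqrt{\log_2(8/\delta)}\rceil$. Perform $p+\lceil\log_2\Gamma\rceil$ bisection steps, training to distance $\delta/4$. The remaining interval has length at most $2^{-p}/\Gamma$.

Train to distance $2^{-p}\delta/8$ at $p$ equally spaced points spanning this interval, and interpolate by a polynomial. With exact values, the Lagrange remainder in every unit direction is at most $2^{-p^2}\le\delta/8$. The Lebesgue constant of these nodes is at most $2^p$, so the training errors add at most $\delta/8$.

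The polynomial is therefore within $\delta/4$ of $\theta^*(\lambda)$ on the whole interval. Use it instead of training in the remaining $O(\log(1/\delta))$ bisection steps, each of which costs $O(D)$ rounds. Finish with Lemma 4.1. ∎

With logistic losses on finite data and a logistic surrogate, the analytic implicit function theorem gives such a $\Gamma$, depending on the instance. We leave open whether Theorem 5.5(ii) holds when every $l_i$ is an empirical smooth hinge loss.

### 6.2 Computation model

Theorem 5.7(ii) uses fresh noise at each call. It does not cover methods that evaluate one sample at several models.

Our upper bounds use a spanning tree rather than gossip. Their final step discloses where each client's predictions change along one segment. They show that the lower bounds are tight in our model, but they provide no privacy guarantee.

## 7 CONCLUSION

For general smooth convex losses, no first-order method can combine the cost of one training run with a fair output near the regularization path as $\delta\to0$. With exact gradients in high dimension, parallel calls and network latency reduce the extra logarithm only by a factor $\log(2bD)$, which multisection achieves. When independent noise dominates, the whole logarithm remains.

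## APPENDIX

### Proof of lemmas

**Proof of Lemma 4.1.** The segment lies within $\delta$ of $\theta^*(\lambda)$. Along it, each score $\langle\theta,x\rangle$ is affine, so it vanishes either identically or at most once. The isolated zeros and the endpoints divide the segment into points and open intervals, on each of which $\hat f$ is constant.

Between a point and an adjacent interval, only data on the decision boundary at that point can change prediction. Consecutive values therefore differ by at most $m\nu$. The values start nonnegative and end nonpositive, so one has absolute value at most $m\nu/2$.

Each client sends the root its contribution to this step function. The root selects such a model and broadcasts it. ∎

**Proof of Lemma 5.1.** Let $G_k$ be the sum of the links of cell $k$ owned by $X$. Its $\omega$-links involve disjoint sets of variables. By (1) and (2),
$$|G_k|\le17M\Lambda^2a^2+\epsilon Z^2=O(\epsilon^2/R^2),\qquad\|\nabla G_k\|\le\sqrt{2M}\Lambda a+O(\epsilon Z)=O(\epsilon/R).$$
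We have $|w_k'|=O(R)$ and $|w_k''|=O(R^2)$, and at most two cells contribute at any point. So $G=\sum_kw_kG_k$ has value and gradient $O(\epsilon)$, and
$$\Big\|\nabla^2G-\sum_kw_k\nabla^2G_k\Big\|=O(\epsilon).$$

Each $\omega$-link has Hessian eigenvalues in $[-\frac18,2\Lambda]$. The $\omega$-links owned by $X$ use disjoint variables, also across cells. Each last link has Hessian norm $O(\epsilon)$. Hence, almost everywhere,
$$-(\tfrac18+O(\epsilon))I\preceq\nabla^2G\preceq(2\Lambda+O(\epsilon))I .$$

The cutoff $\rho=\psi(\|\theta\|/10)$ has gradient and Hessian bounded by absolute constants. Thus $\|\nabla P_X\|=O(\epsilon)$ and $\|\nabla^2P_X-\rho\nabla^2G\|=O(\epsilon)$. A small $\epsilon$ gives the stated bounds.

The gradient of $P_X$ is locally Lipschitz, so bounds almost everywhere suffice. The function $\frac14\|\theta\|^2-3t+P_X$ is therefore convex, with smoothness at most $2\Lambda+1\le\kappa/2$. The claims on the $L_i$ follow. ∎

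**Proof of Lemma 5.2.** We repeatedly use that, for a 1-strongly convex function, the distance to the minimizer is at most the norm of the gradient.

*Step 1: the data.* Let $U=\{2<t<4,\ |y|<\frac12\}$. On $U$, half of group $-1$ has score above $1$ and the other half has negative score. With $v_j=(y+\tau_jt)/5$,
$$\hat f=\frac1n\#\{j:v_j\ge0\}-\frac12,\qquad\tilde f=\frac1n\sum_j\phi(-v_j)+\frac t{10}-\frac y5-\frac34 .$$
At most one $v_j$ is zero. Moreover $\hat f=\frac12$ if $y\ge0$, and $\hat f=-\frac12$ if $y<-\delta$. The derivative of $v\mapsto\phi(-v)$ is $1+\min(v,0)$ for $v>-1$, so on $U$
$$|\partial_y\tilde f|\le|y|/25,\qquad|\partial_t\tilde f-\tfrac1{10}|\le\delta.\tag{5}$$

*Step 2: rough position of the path.* By (3), (5) and Lemma 5.1, the gradient of $F_\lambda$ at $(3-\lambda/20)e_t$ has norm at most $0.002+\delta\le0.005$. Hence
$$\|\theta^*(\lambda)-(3-\lambda/20)e_t\|\le0.005 .$$
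The $\delta$-neighborhood of the path lies in $U$, so $m=1$.

Also, $\theta^*(0)$ has $t>c_R$ and $\theta^*(1)$ has $t<c_0$. On these two open regions, $F_\lambda$ does not depend on the hidden parameters. A stationary point there for one instance is thus the minimizer for all instances.

*Step 3: the chains.* Fix $\lambda$ and let $t$ be the $t$-coordinate of $\theta^*(\lambda)$. Define $\theta^\circ$ with the same $t$ and, in each active cell,
$$z^\circ_{k,j}=a\,\frac{\cosh(\alpha_k(M+\frac12-j))}{\cosh(\alpha_k(M+\frac12))},\qquad\cosh\alpha_k=1+\frac1{w_k(t)\Lambda}.$$
All its other coordinates, including $y$, are zero. These values lie in $[0,a]$, and $\|\theta^\circ\|<5$, so the cutoff equals $1$ near $\theta^\circ$.

The values satisfy $z_{j-1}+z_{j+1}=2\cosh(\alpha_k)z_j$, with $z_0=a$ and $z_{M+1}=z_M$. These are the stationarity equations of
$$\sum_{j=1}^Mz_j^2+\frac{w_k(t)\Lambda}2\sum_{j=1}^M(z_j-z_{j-1})^2 .$$
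At $y=0$, the last link has zero derivative in $z_{k,M}$. By (2), each of the at most $2M$ active $z$-derivatives of $F_\lambda$ at $\theta^\circ$ is at most $2\Lambda\eta$ in absolute value. The $y$-derivative is at most $2\epsilon Z$ in absolute value. All other derivatives orthogonal to $e_t$ vanish.

The point $\theta^*(\lambda)$ minimizes $F_\lambda$ on the hyperplane with this value of $t$. Therefore
$$\|\theta^*(\lambda)-\theta^\circ\|\le2\Lambda\eta\sqrt{2M}+2\epsilon Z\le Z/2 .$$
So at $\theta^*(\lambda)$ we have $|y|\le Z/2$. In a cell with $w_k(t)=1$ we have $z^\circ_{k,M}=Z$, hence $z_{k,M}\ge Z/2$.

*Step 4: the sign of $y$.* Stationarity in $y$ reads
$$2y+\lambda\partial_y\tilde f=\epsilon Z\cos(y/Z)\sum_kw_k(t)\,\xi_k\,\chi(z_{k,M}/Z).$$
Suppose $t\notin(c_{J-1},c_J)$. Then all active cells have the same sign $\xi$. By Step 3 and (1), $\xi$ times the right side is at least $\epsilon Z\cos\frac12\ge5\delta$. By (5), the left side has the sign of $y$ and absolute value at most $2.04|y|$. Hence $\xi y>2\delta$.

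By Step 1, every model within $\delta$ of $\theta^*(\lambda)$ then has $\hat f=\xi/2$. This proves Assumption 3 and the claim on weak solutions.

Finally, $-y/t$ moves continuously along the path from below $0$ to above $\delta/4$. It passes between the two middle values of the $\tau_j$, where $\hat f=0$. ∎

**Proof of Lemma 5.3.** Fix $J$ and the seed, and consider the idealized run. Call a vector $u_{k,j}$ of an inner cell *available* to side $X$ in epoch $e$ if either

- $j\le p_k(e)$, or
- $j=p_k(e)+1$ and $X$ owns link $j$.

The retained links of $X$ involve only available and public vectors.

Fix $e$ and $X$. Simulate the epochs before $e$, exposing vectors as follows. When an inner cell $k$ is touched in epoch $e'$, expose its vectors with $j\le p_k(e')+1$. This suffices to answer the query, and it exposes only vectors with $j\le p_k(e)$. Then expose the remaining vectors available to $X$ in epoch $e$.

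All queries of $X$ in epoch $e$ are now determined, because the other side's answers in this epoch cannot reach $X$ in time. Each choice of a vector to expose depended only on vectors already exposed. Conditionally on them, each unavailable vector is uniform on the unit sphere of a subspace of dimension at least $d'=d-2-(R+1)M$.

For a query $\theta$ of $X$ in this epoch with $\|\theta\|<10$, and an unavailable $u$, Markov's inequality gives
$$\mathbb P\big(|\langle\theta,u\rangle|\ge\eta/2\big)\le\frac{400}{\eta^2d'} .$$
There are at most $2rbT$ queries by the two sides and at most $RM$ hidden vectors. With probability at least $9/10$, none of these events occurs.

Assume this, and consider a deleted link $j\ge p_k(e)+2$ owned by $X$. All of its $z$-variables correspond to unavailable vectors. Indeed, if $j-1=p_k(e)+1$, then link $j-1$ belongs to the other side. At a query with $\|\theta\|<10$, these variables are below $\eta/2$ in absolute value. The link and its gradient therefore vanish, since $\omega=0$ on $[-\eta,\eta]$ and $\eta/2<Z/4$.

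At a query with $\|\theta\|\ge10$, the cutoff and its gradient vanish. So every idealized answer equals the real answer, and the two runs coincide by induction. ∎

**Proof of Lemma 5.4.** Let $V_i$ be the number of transcripts of the first $i$ blocks. Let $S_i$ be the set of inner cells $k$ such that $p_k(e)\ge M$ for some $J$ and some epoch $e$ in these blocks.

The sign $\xi_k$ appears only in link $M+1$, which is deleted unless $p_k(e)\ge M$. By induction over the queries, two values of $J$ that give the same signs on $S_i$ give the same transcript. The signs have a single switch, so
$$V_i\le|S_i|+1 .$$
In particular $V_1=1$, since $S_1$ is empty.

Now count the pairs $(k,e)$ such that epoch $e$ lies in the first $i$ blocks and cell $k$ is touched in epoch $e$ for some $J$. Block $i'$ contributes at most $V_{i'}QM/2$ pairs. Each cell of $S_{i+1}$ belongs to at least $M/2$ pairs, because block $i+1$ supplies at most $M/2$ of the $M$ epochs it needs. Hence
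$$V_{i+1}\le1+|S_{i+1}|\le1+Q\sum_{i'\le i}V_{i'} .$$
By induction, $V_{i+1}\le(1+Q)^i$. ∎

### Proof of Theorem 5.7

**Lower bound.** Keep the data, the cells and the signs of Section 4.2, but remove the chains. In dimension two, put $Z=6\delta/\epsilon$ and give every client the loss
$$l_i=\tfrac12\|\theta\|^2-6t+P,\qquad P=-\psi(\|\theta\|/10)\,\epsilon Z^2\sin(y/Z)\sum_k\xi_kw_k(t).$$
For $\delta\le\delta_0$ we have $Z\le\epsilon/R$. The proofs of Lemmas 5.1 and 5.2 apply with no $\omega$-links and with $\chi$ replaced by $1$. Step 3 reduces to $|y|\le2\epsilon Z$. So the instances satisfy Assumptions 1–4 with $m=1$, they share their two given models, and any output is a weak solution for at most two values of $J$. Moreover
$$\|\nabla P\|=O(\epsilon Z+\epsilon Z^2R)=O(\delta).$$

Add independent noise $\mathcal N(0,\frac{\sigma^2}2I_2)$ to each gradient. Compare a run of $T$ rounds with a reference run that has the same input, but in which the oracle omits $P$. By the chain rule, the Kullback–Leibler divergence between the two joint laws of $J$, the seed and the transcript is $O(bKT\delta^2/\sigma^2)$.

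In the reference run the output is independent of $J$, so it is a weak solution of instance $J$ with probability at most $2/R$. If the real probability is at least $2/3$, data processing shows that the divergence is at least
$$\tfrac23\log(R/2)-\log2=\Omega(\log(1/\delta)).$$
This proves (ii).

**Upper bound.**

*One run.* In $O(D)$ rounds, the root obtains an unbiased gradient of $F_\lambda$ with variance at most $v=\sigma^2/(bDK)$. Run SGD from $\theta^*(0)$ with step sizes $1/(k+L)$. The mean squared distances $E_k$ to $\theta^*(\lambda)$ satisfy
$$(k+L)^2E_{k+1}\le(k+L-1)^2E_k+v,$$
so $E_k\le L^2/k^2+v/k$.

Call the result *accurate* if it is within $\delta/8$ of $\theta^*(\lambda)$. By Markov's inequality, a run of $O(\sigma^2/(bK\delta^2)+D\kappa/\delta)$ rounds is accurate with probability at least $1-10^{-4}$. It remains to show that $O(\log(1/\delta))$ independent runs suffice.

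*Labels.* Use the grid of spacing $2^{-q}$, with $q=\lceil\log_2(8/\delta)\rceil$. Label a run $+$ if its model has $\hat f\ge0$, and $-$ otherwise. At $\lambda=0$ and $\lambda=1$, a run instead returns the given model, labeled $+$ and $-$ respectively.

A grid point is *ambiguous* if both labels have probability at least $1/50$. Its *majority label* is the more likely one, with ties broken arbitrarily.

*The walk.* Consider the tree of dyadic intervals of depth $q$. Extend each leaf by an infinite chain of copies of itself. Starting at the root, make $S=2q+400$ steps as follows.

- Run at both endpoints, and also at the midpoint if the depth is below $q$.
- If the endpoint labels are not $(+,-)$, move to the parent.
- Otherwise move to the child whose observed labels are $(+,-)$.

The root always passes the test. A node is *correct* if its endpoints have majority labels $(+,-)$. Let $\Phi$ be the number of correct nodes minus the number of incorrect nodes on the path from the root to the current node, excluding the root.

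A step that observes only majority labels increases $\Phi$ by one, since it either adds a correct node or removes an incorrect one. Any other step decreases $\Phi$ by at most one.

A step with no ambiguous point observes a minority label with conditional probability at most $0.06$. By the Azuma–Hoeffding inequality, with probability at least $0.96$ this happens in at most $S/8$ steps. Assume so. There are two cases.

- At most $S/8$ steps test an ambiguous point. Then $\Phi\ge S/2>q$ at the end. Some correct node on the final path has depth above $q$, so the final interval is a correct interval of length $2^{-q}$.
- More than $S/8$ steps test an ambiguous point. Then 30 independently and uniformly chosen steps include such a step with probability at least $1-(7/8)^{30}>0.98$.

Take as *candidates* the endpoints of the final interval and the points tested in 30 random steps. There are at most 92 candidates. With probability at least $0.94$, there are two equal or adjacent candidates with the following property. A run at the first is accurate with label $+$ with probability at least $1/100$, and the same holds for the second with label $-$.

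*Selection.* At each candidate, make one reference run and 1000 further runs. Keep the further runs that end within $\delta/4$ of the reference.

With probability at least $0.99$, all references are accurate. Then every accurate run is kept, and every kept model is within $3\delta/8$ of its minimizer. Except with a further probability $2(0.99)^{1000}<0.01$, there are two kept models with opposite labels at equal or adjacent candidates.

Any such pair lies within $\delta/2$ of one point of the path, so Lemma 4.1 gives a solution. The total failure probability is below $1/3$, and the number of runs is $O(q)$. This proves (i). ∎
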